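# One Exceptional Set for All Initial Balls: Learning Reachability Functions from Polynomially Many Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachability function answers queries about a whole family of initial sets after one training phase. We show that a tight one can be learned for every measurable black-box system, with a number of simulations and a running time polynomial in the dimension $n$. The initial sets are Euclidean balls of bounded radius, clipped to $[0,1]^n$. Outputs and time are resolved into finitely many cells and instants. The degree of the polynomial depends on these choices and on two tolerances $\epsilon,\delta$, but not on the dynamics. After a single set of initial states of volume at most $\epsilon$ is removed, the learned function over-approximates the reachset of *every* ball. For all but an $\epsilon$ fraction of centers, it reports only cells that are reachable when the radius is increased by $\delta$.

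For one unsafe set, we determine the limiting minimax risk with $n^k\ll N\ll n^{k+1}$ simulations to within a factor of two. Consequently, the optimal exponent of $n$ is asymptotic to $8\ln(1/\epsilon)/(\pi\delta)^2$ as $\epsilon\to0$. For other metrics and distributions, we characterize when polynomially many simulations suffice.

**Keywords:** Reachability functions · Simulation complexity · Randomized smoothing

## 1 Introduction

Online monitors and planners ask many reachability questions about the same system. NeuReach, by Sun and Mitra [1], amortizes this work by learning a map from initial sets to reachsets. Its theorem bounds the probability that a random trajectory from a random initial set is missed, in terms of the training loss and the network size. It does not say whether a small network with low loss and tight outputs exists. This leaves the basic question open: can reachability of a black box be amortized without paying exponentially in the dimension?

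The notion of error matters too. Suppose that the output is the first coordinate of the initial state. On a ball of radius $r$, an interval of half-width $O(r\sqrt{\ln(2/\epsilon)/n})$ catches all but an $\epsilon$ fraction of the trajectories, although the true half-width is $r$. This is possible because each query may discard its own set of inconvenient states. A monitor built on such intervals fails as soon as its sensor is biased.

We require instead that *one* small set of states be discarded for all queries. If the true state is uniformly random, the prediction is then correct with high probability even when an adversary chooses the ball that contains it. We also require the prediction to be nearly as small as the true reachset. Both requirements can be met at polynomial cost, even for chaotic or discontinuous systems. This happens although a typical ball, whose volume is $n^{-\Omega(n)}$, contains no training point. The reason is that a query depends only on the distances from its center to certain sets of initial states, and distance functions are 1-Lipschitz however irregular the sets are.

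**Contributions.** (1) For balls in the unit cube, with fixed tolerances, radius bound and resolution, we give an explicit polynomial-time learner with both guarantees (Theorem 1). (2) For one unsafe set, we find the best limiting risk at each polynomial budget to within a factor of two (Theorem 2). The upper bound here is information-theoretic. The lower bound covers adaptive simulations of smooth ODEs. (3) For balls in an arbitrary separable metric probability space, we bound the number of simulations above and below by the entropy of Lipschitz functions (Theorem 3).

## 2 Related work

**Data-driven reachability.** Scenario and holdout methods [2,3] bound the missed probability for one initial distribution. Geometric guarantees are known for Lipschitz systems, at a cost exponential in the dimension [4]. Liu et al. [5] show that Hausdorff approximation from independent endpoints requires exponentially many samples in the dimension and, for expanding flows, in the horizon. Our guarantee avoids this obstruction by permitting exceptional states and centers. We know of no earlier subexponential bound for learning an accurate and tight reachability function of an arbitrary system on Euclidean balls.

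**Robust prediction.** We use the Gaussian smoothing certificate of Cohen et al. [6]. Gendler et al. [7] used it to make prediction sets valid under adversarial perturbations, and our error criterion is of that kind. What we add is tightness against the true reachset, together with its learning cost. Slack in the radius appears in tolerant robust learning [8]. Recovering distance from short-time heat flow is Varadhan's idea; see [9] for a version without dimension assumptions.

**Learning in high dimension.** Our first training step is the low-degree algorithm [10]. Jog [11] studies learning neighborhoods of arbitrary sets, through surface area bounds that are exponential in the dimension. The closest statistical result is that of Bizeul and Klartag [12]. They obtain polynomial sample bounds, and minimax rates up to constants, for regression of Lipschitz functions. Our learner never observes the relevant Lipschitz function, and cannot in general estimate it, since a null set can change a distance function almost everywhere. Theorem 3 follows the tradition of covering characterizations under a fixed distribution [13].

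**Structure of polynomials.** Decompositions into nearly Gaussian polynomials were developed by De and Servedio [14] and by Herry et al. [15]. Jones [16] gives an ultraproduct formulation, using primitive elements and tensor flattenings, and applies it to Borell's inequality. Lemma 3 is an analogue of this structure theorem for the cube.

## 3 Problem setup and an overview of the learner

Let $Q=[0,1]^n$, $n\ge2$, carry the uniform measure $\mu$. A *query* is a pair $(c,r)\in Q\times[0,\bar r]$. It describes the initial set $B(c,r)=\{x\in Q:|x-c|\le r\}$. A simulation from $x$ returns the output trajectory $\xi(x,\cdot)$ on $[0,T]$. We assume only that each $\xi(\cdot,t)$ is Borel measurable.

The user chooses finitely many time instants and a finite Borel partition of the output space into cells. Let $K$ be the number of cell–instant pairs, and let $[S]$ be the union of the cells that meet $S$. For a reachability function $R$ and a slack $\delta>0$, define the *error* and the *conservatism* by

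$$
\begin{aligned}
\mathrm{err}(R)&=\mu\{x:\ \xi(x,t)\notin R(c,r,t)\text{ for some }t\text{ and some query with }x\in B(c,r)\},\\
\mathrm{con}(R)&=\mu\{c:\ R(c,r,t)\not\subseteq[\xi(B(c,r+\delta),t)]\text{ for some }t\text{ and some }r\le\bar r\}.
\end{aligned}
$$

Here $t$ ranges over the chosen instants, and outer measure is used where necessary. The simulator is not available at query time.

If the marginal law of the initial state has density at most $b$ on $Q$, the error in the sense of [1] is at most $b\cdot\mathrm{err}(R)$. This holds however the ball and the instant depend on that state.

**Reduction to one target.** Each cell $U$ and instant $t$ give a *target* $A=\{x:\xi(x,t)\in U\}$. A *monitor* for $A$ is a Borel set $W$ of queries, namely those for which $U$ is reported. Put

$$
\begin{aligned}
\mathrm{err}(W;A)&=\mu\{x\in A:\ x\in B(c,r)\text{ for some query }(c,r)\notin W\},\\
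\mathrm{con}(W;A)&=\mu\{c:\ B(c,r+\delta)\cap A=\emptyset\text{ for some }(c,r)\in W\}.
\end{aligned}
$$

Their sum is the *risk* of $W$. The error and conservatism of $R$ are at most the corresponding sums over its $K$ monitors. We write $d_A$ for the distance to $A$, with $d_\emptyset=\infty$.

Both exceptional sets are needed. Polynomially many simulations will almost never detect a tiny random ball added to $A=\emptyset$, or a random $\delta$-ball removed from $A=Q$. A learner with small risk then typically misses the added states in the first case, and is conservative at the center of the hole in the second.

The learner has two stages. It first finds a set $H$ that contains most of $A$ and has very little mass far from $A$. It then decides whether a center is within distance $r$ of $H$ from the probability that a Gaussian perturbation of the center lands in $H$.

## 4 Design of the learner

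### 4.1 Reachability by smoothing

Let $\phi:\mathbb R^n\to Q$ replace each coordinate by its distance to $2\mathbb Z$. For a standard Gaussian vector $\zeta$, define

$$S_\sigma u(x)=\mathbb E\,u(\phi(x+\sigma\zeta)).$$

The functions $\chi_\alpha(x)=\prod_{i:\alpha_i>0}\sqrt2\cos(\pi\alpha_ix_i)$, $\alpha\in\mathbb Z_{\ge0}^n$, form an orthonormal basis of $L^2(\mu)$, and

$$S_\sigma\chi_\alpha=e^{-\pi^2\sigma^2|\alpha|^2/2}\chi_\alpha. \tag{1}$$

Thus $S_\sigma=e^{\sigma^2\Delta/2}$ is the Neumann heat semigroup. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *For Borel sets $H,E,F\subseteq Q$:*

*(a) $\langle1_E,S_\sigma1_E\rangle\ge\mu(E)^2$, and $\mu\{x\in H:S_\sigma1_H(x)<\theta\}\le\theta$ for all $\theta>0$.*

*(b) If $S_\sigma1_H(x)\ge\Phi(-w)$, then $S_\sigma1_H(c)\ge\Phi(-w-|c-x|/\sigma)$.*

*(c) If $\mathrm{dist}(E,F)\ge s$, then $\langle1_E,S_\sigma1_F\rangle\le e^{-s^2/(2\sigma^2)}$.*

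*Proof.* The first claim in (a) follows by keeping only $\alpha=0$ in (1). For the second, let $E$ be the set in question. Then $\mu(E)^2\le\langle1_E,S_\sigma1_H\rangle\le\theta\mu(E)$.

Part (b) is the Neyman–Pearson bound for two shifted Gaussians [6], applied to $\phi^{-1}(H)$.

Part (c) is the Davies–Gaffney inequality [17], whose proof we recall. Put $f=\min(d_F,s)$ and $u=e^{\tau\Delta}1_F$. Since $|\nabla f|\le1$,

$$\frac d{d\tau}\int e^{2\lambda f}u^2=-2\int e^{2\lambda f}\big(|\nabla u|^2+2\lambda u\nabla f\cdot\nabla u\big)\le2\lambda^2\int e^{2\lambda f}u^2.$$

Hence $\int_Eu\le e^{\lambda^2\tau-\lambda s}$ for $\lambda\ge0$. Take $\tau=\sigma^2/2$ and $\lambda=s/\sigma^2$. □

Fix $0<s<\delta/3$ and $w\ge2$. Set $\sigma=s/w$ and $p(r)=\Phi(-w-r/\sigma)$. We call $W$ an *$(H,s,w)$-monitor* if, for every query,

$$S_\sigma1_H(c)\ge p(r)\ \Longrightarrow\ (c,r)\in W\ \Longrightarrow\ S_\sigma1_H(c)\ge p(r)/2.$$

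For $1\le j\le J:=\lfloor\bar r/s\rfloor+1$, let $p_j=p(js)$ and

$$L_j=\{S_\sigma1_H\ge p_j/2\},\qquad F_j=\{d_A\ge\delta+(j-1)s\},\qquad C=\{d_A\le\delta-3s\}.$$

**Lemma 2.** *Every $(H,s,w)$-monitor satisfies*

$$\mathrm{err}(W;A)\le\mu(A\setminus H)+\Phi(-w),\qquad \mathrm{con}(W;A)\le\mu\Big(\bigcup_{j\le J}(L_j\cap F_j)\Big).$$

*Moreover,*

$$\sum_{j\le J}\frac2{p_j}\langle1_{F_j},S_\sigma1_C\rangle\le e^{-w^2}. \tag{2}$$

*Proof.* By Lemma 1(a), $S_\sigma1_H(x)\ge\Phi(-w)$ for all $x\in H$ outside a set of measure $\Phi(-w)$. By (b), every query whose ball contains such an $x$ lies in $W$. This proves the error bound.

If $(c,r)\in W$ and $B(c,r+\delta)$ misses $A$, choose $j$ with $(j-1)s\le r<js$. Then $c\in L_j\cap F_j$, which proves the conservatism bound.

Finally, $\mathrm{dist}(F_j,C)\ge(j+2)s$ and $p_j=\Phi(-(j+1)w)$. Apply (c) and the bound $\Phi(-y)\ge e^{-y^2/2}/(6y)$ for $y\ge1$. For $w\ge2$, the sum in (2) is at most

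$$12w\,e^{-w^2/2}\sum_{i\ge2}ie^{-iw^2}\le7e^{-2w^2}\le e^{-w^2}.\qquad\square$$

**Training.** For one target and a tolerance $\epsilon\in(0,1)$, set

$$s=\frac\delta4,\qquad w=\sqrt{2\ln\frac8\epsilon},\qquad\theta=\frac\epsilon8,\qquad\eta=\frac{\epsilon p_J}{4J},\qquad\gamma=\frac{\theta\eta}2,$$

$$\sigma_0=\frac s{\sqrt{2\ln(1/\gamma)}},\qquad M=\left\lceil\frac{2\ln(2/\gamma)}{\pi^2\sigma_0^2}\right\rceil.$$

(i) Simulate from independent uniform states $x_1,\dots,x_N$, and form

$$\hat u=\sum_{|\alpha|^2\le M}e^{-\pi^2\sigma_0^2|\alpha|^2/2}\Big(\frac1N\sum_i1_A(x_i)\chi_\alpha(x_i)\Big)\chi_\alpha.$$

(ii) Draw and store independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{N'}$.

(iii) Put $(c,r)$ in $W$ if $\hat u(c+\sigma\zeta_l)\ge\theta$ for at least a fraction $\frac34p(r)$ of the indices $l$.

Once trained, the monitor is deterministic. All $K$ targets share the same simulations.

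### 4.2 Probabilistic correctness

**Theorem 1.** *Let $\epsilon,\beta\in(0,1)$, $\delta\in(0,1]$ and $\bar r\ge0$, and put*

$$\nu=(1+\bar r/\delta)^4\,\delta^{-2}\ln^2(8K/\epsilon).$$

*Run the learner with tolerance $\epsilon/K$ for each target. There are $N,N'\le n^{O(\nu)}\ln(2/\beta)$ such that, for every system, with probability at least $1-\beta$,*

$$\mathrm{err}(R)\le\epsilon\qquad\text{and}\qquad\mathrm{con}(R)\le\epsilon.$$

*Training and each query take $n^{O(\nu)}\ln(2/\beta)$ real operations, counting random draws and evaluations of elementary functions and $\Phi$ as single operations. The implied constants are absolute.*

In other words, there are sets $Z,Z'$ of volume at most $\epsilon$ such that

$$\xi(B(c,r)\setminus Z,t)\ \subseteq\ R(c,r,t)\ \subseteq\ [\xi(B(c,r+\delta),t)].$$

The first inclusion holds for all queries and chosen instants, and the second whenever $c\notin Z'$. No Lipschitz constant or training loss appears, and the horizon enters only through the number of instants. If the cells are bounded and ellipsoids are wanted, as in [1], one can return the smallest ellipsoid around $R$. For $c\notin Z'$, its volume is at most that of the best ellipsoid around the right-hand side.

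*Proof.* It suffices to treat one target and then replace $(\epsilon,\beta)$ by $(\epsilon/K,\beta/K)$, since $K\le n^{O(\nu)}$. We have $\ln(1/\gamma)=O(J^2w^2)$, and hence $M=O(\nu)$.

Let $u=S_{\sigma_0}1_A$. By (1), dropping the terms with $|\alpha|^2>M$ changes $u$ by at most $\gamma/2$ in $L^2$. At most $(n+1)^M$ terms remain, and each has $|\chi_\alpha|\le2^{M/2}$. By Hoeffding's inequality, $N=n^{O(\nu)}\ln(2/\beta)$ samples estimate all their coefficients to within $\frac\gamma2(n+1)^{-M/2}$, with probability at least $1-\beta/2$. On this event, $\|\hat u-u\|_2\le\gamma$.

Let $H=\{x\in Q:\hat u(x)\ge\theta\}$. A point of $A\setminus H$ has $u<2\theta$ or $|\hat u-u|>\theta$. Parts (a) and (c) of Lemma 1 therefore give

$$\mu(A\setminus H)\le2\theta+\gamma/\theta\le\epsilon/2,\qquad \theta\mu(H\setminus C)\le\int_{Q\setminus C}u+\gamma\le2\gamma.$$

In particular, $\mu(H\setminus C)\le\eta$.

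Next we show that $W$ is an $(H,s,w)$-monitor. Since $\hat u\circ\phi=\hat u$, the fraction computed in (iii) has mean $S_\sigma1_H(c)$. As $c$ varies, the functions $\zeta\mapsto\hat u(c+\sigma\zeta)-\theta$ stay in one space of trigonometric polynomials, of dimension at most $(2n+1)^M$. This dimension bounds the VC dimension of their nonnegativity sets. By the VC uniform convergence theorem [18],

$$N'=O\big(p_J^{-2}((2n+1)^M+\ln(2/\beta))\big)$$

draws make the fraction accurate to $p_J/4$ for all $c$ at once, with probability at least $1-\beta/2$. This suffices because $p(r)\ge p_J$.

Lemma 2 now gives $\mathrm{err}\le\epsilon/2+\epsilon/8$. Together with Markov's inequality, it also gives

$$\mathrm{con}\le\sum_j\frac2{p_j}\langle1_{F_j},S_\sigma1_H\rangle\le e^{-w^2}+\frac{2J\eta}{p_J}\le\epsilon.\qquad\square$$

## 5 Evaluation of the simulation cost

We now ask what any learner can achieve. Consider real-valued outputs and the target $A=\{x:\xi(x,T)>0\}$, which can be any Borel set. A learner may be randomized, may choose its $N$ simulations adaptively, and sees whole trajectories. Its running time is unrestricted. Let $\mathcal E(n,N)$ be the infimum over learners of the supremum over systems of the expected risk.

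**Theorem 2.** *Fix $\delta>0$, $\bar r\ge0$ and an integer $k\ge1$. Put*

$$\epsilon_k=\Phi\Big(-\frac{\pi\delta}2\sqrt{k+1}\Big),$$

*and let $n\to\infty$.*

*(i) If $N/n^k\to\infty$, then $\limsup\mathcal E(n,N)\le2\epsilon_k$. For $\bar r=0$ the bound is $\epsilon_k$. Independent uniform simulations suffice.*

*(ii) If $N/n^{k+1}\to0$, then $\liminf\mathcal E(n,N)\ge\epsilon_k$. This holds even for $C^\infty$ ODEs with one additional state variable.*

So the limiting risk changes by at most a factor of two between consecutive powers of $n$. Serving all radii up to $\bar r$ also costs at most a factor of two over serving points.

Let $N^*(n,\epsilon)$ be the least budget with $\mathcal E\le\epsilon$. For large $n$, the theorem gives $N^*\le n^k\ln n$ if $\epsilon>2\epsilon_k$, and $N^*\ge n^{k+1}/\ln n$ if $\epsilon<\epsilon_k$. Since $\ln(1/\epsilon_k)\sim\pi^2\delta^2k/8$, the upper and lower limits of $\log_nN^*(n,\epsilon)$ as $n\to\infty$ are both

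$$\Big(\frac8{\pi^2}+o(1)\Big)\frac{\ln(1/\epsilon)}{\delta^2}\qquad(\epsilon\to0,\ \ \delta,\bar r\text{ fixed}).$$

For the proof, write $\Lambda=\pi\sqrt{k+1}$ and $z=\Lambda\delta/2$, so that $\epsilon_k=\Phi(-z)$. About $n^k$ simulations reveal the conditional probability of $A$ given all polynomials whose terms involve at most $k$ coordinates. We will show that what remains is Gaussian, on a length scale of at most $1/\Lambda$.

### 5.1 The high-dimensional limit

Fix a nonprincipal ultrafilter on the dimensions, and write $\lim$ for limits along it. We use the Loeb ultraproduct $(\Omega,\mu)$ of the cubes, which has the following standard properties [19].

- A sequence of functions bounded in every $L^p$, $p<\infty$, has a limit on $\Omega$.
- Such limits commute with expectations and with continuous operations of polynomial growth.
- Every measurable subset of $\Omega$ is, up to a null set, a limit of Borel sets.

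Apply the same construction to the pairs $(X,\phi(X+\sigma\zeta))$ with $X$ uniform. This gives $\Omega$-valued variables $X,Y$, each with law $\mu$. Define $S_\sigma$ on $L^2(\Omega)$ by $\langle u,S_\sigma v\rangle=\mathbb E[u(X)v(Y)]$. It is self-adjoint, commutes with limits, and inherits Lemma 1(a).

The *order* of $\chi_\alpha$ is the number of nonzero entries of $\alpha$. A *polynomial* on $\Omega$ is the limit of an $L^2$-bounded sequence in $\mathrm{span}\{\chi_\alpha:|\alpha|^2\le M\}$, for some fixed $M$. On this span, hypercontractivity [20] gives $\|P\|_p\le C_{p,M}\|P\|_2$ uniformly in $n$, so the limit exists.

Let $\mathcal P_{d,\lambda}$ consist of the polynomials whose terms all have order $d$ and $|\alpha|^2=\lambda$. Note that $\lambda\ge d$. These spaces are mutually orthogonal, and they are closed because they are ultraproducts of Hilbert spaces. Let $\mathcal F_d$ be the $\sigma$-algebra generated by the polynomials of order at most $d$, and let $\mathcal F_\infty$ be generated by all polynomials. For $d\ge2$, let $\mathcal G_{d,\lambda}$ be the orthogonal complement of $\mathcal P_{d,\lambda}\cap L^2(\mathcal F_{d-1})$ in $\mathcal P_{d,\lambda}$. By induction, $\mathcal F_\infty$ is generated by $\mathcal F_k$ and the spaces $\mathcal G_{d,\lambda}$ with $d>k$.

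**Lemma 3.** *For each $d\ge2$, the variables $G(X),G(Y)$ with $G\in\bigcup_\lambda\mathcal G_{d,\lambda}$ form a centered Gaussian family. It is independent of the family of all $P(X),P(Y)$ with $P$ of order less than $d$.*

*Proof. Step 1: the coefficients are spread out.* Represent $G\in\mathcal G_{d,\lambda}$ by

$$G_n=\sum_{\mathbf a}\sum_{\mathbf i\in[n]^d}g_{\mathbf a}(\mathbf i)\prod_{l=1}^d\sqrt2\cos(\pi a_lx_{i_l}).$$

Here $\mathbf a$ ranges over the positive integer $d$-tuples with $|\mathbf a|^2=\lambda$. The coefficients are symmetric under simultaneous permutations of $\mathbf a$ and $\mathbf i$, and vanish if $\mathbf i$ has a repeated entry. Splitting the $d$ slots into two nonempty groups turns $g_{\mathbf a}$ into a matrix. Let $\kappa_n$ be the largest operator norm of these matrices. We claim that $\lim\kappa_n=0$.

Suppose not. Along the ultrafilter we may fix the maximizing $\mathbf a$ and split. The two top unit singular vectors vanish on tuples with repeated entries. They are thus coefficient arrays of polynomials $P,P'$ of order less than $d$, with the frequencies prescribed by $\mathbf a$, and

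$$\mathbb E[G_nP_nP_n']=d!\,\kappa_n.$$

The terms of $PP'$ with overlapping index tuples form a polynomial of order less than $d$. The other terms form an element of $\mathcal P_{d,\lambda}$. That element is $\mathcal F_{d-1}$-measurable, since it equals $PP'$ minus the first part. So $G$ is orthogonal to both parts, a contradiction.

Note that every slice of $g_{\mathbf a}$ with at least one index fixed has Euclidean norm at most $\kappa_n$.

*Step 2: a variance bound.* Work at finite $n$, where the pairs $(X_i,Y_i)$ are independent. Let $D_i$ be the identity minus integration over the $i$th pair. Let $Z$ be $G(X)$ or $G(Y)$, and let $V=P(X)+P'(Y)$, where now $P,P'$ are any polynomials of order at most $d$. We claim that

$$\Sigma=\sum_iD_iZ\,D_iV\quad\text{has variance }O(\kappa_n^2).$$

By bilinearity it suffices to treat one coefficient array $g$ of $Z$ and one array $h$ of $V$, which also vanishes on repeated indices. Then $\Sigma$ sums the products of a term of $Z$ and a term of $V$, each weighted by the number of coordinates they share. At each shared coordinate, split the product of the two cosines into its mean and a centered remainder. After reordering slots, $\Sigma$ becomes a bounded linear combination of sums

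$$\sum_{\mathbf j,\mathbf l,\mathbf m}\Big(\sum_{\mathbf i}g(\mathbf i,\mathbf j,\mathbf l)\,h(\mathbf i,\mathbf j,\mathbf m)\Big)\Pi_{\mathbf j,\mathbf l,\mathbf m}. \tag{3}$$

The tuples $\mathbf i$ and $\mathbf j$ list the shared coordinates at which the mean and the remainder were chosen, respectively. They are not both empty. The outer sum is over distinct coordinates, and $\Pi$ is a product of bounded centered functions, one for each of them. The inner sum needs no restriction, because $g$ and $h$ vanish on repeated indices.

Products $\Pi$ on different coordinate sets are orthogonal, and each set occurs boundedly often. The squared $L^2$ norm of (3) is therefore at most a constant times the sum of the squared inner sums. There are three cases.

- If $\mathbf j$ is nonempty, Cauchy–Schwarz and the slice bound show that this sum is at most $\kappa_n^2\|h\|_2^2$.
- If $\mathbf j$ is empty and $\mathbf l$ is not, the inner sums form a matrix product. The operator norm gives the same bound.
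- If both are empty, then $\mathbf i$ has $d$ entries. Hence $\mathbf m$ is empty and (3) is constant.

This proves the claim.

*Step 3: Gaussianity.* The $D_i$ are orthogonal projections with $\sum_iD_iZ=dZ$, so $\mathbb E\Sigma=d\,\mathbb E[ZV]$. Also $\mathbb E[D_iZ\,e^{\mathrm i(V-D_iV)}]=0$, since $V-D_iV$ does not depend on the $i$th pair. Taylor expansion gives

$$d\,\mathbb E[Ze^{\mathrm iV}]=\mathrm i\,\mathbb E[\Sigma e^{\mathrm iV}]+O\Big(\sum_i\|D_iZ\|_2\|D_iV\|_4^2\Big).$$

The slice bound gives $\|D_iZ\|_2=O(\kappa_n)$, and hypercontractivity gives $\sum_i\|D_iV\|_4^2=O(1)$. In the limit, Step 2 yields

$$\mathbb E[Ze^{\mathrm iV}]=\mathrm i\,\mathbb E[ZV]\,\mathbb E[e^{\mathrm iV}].$$

By linearity this holds for every finite linear combination $Z$ of the variables in the lemma. Take $V$ of order less than $d$, so that $\mathbb E[ZV]=0$, and apply the identity with $tZ+V$ in place of $V$. The function $\psi(t)=\mathbb Ee^{\mathrm i(tZ+V)}$ satisfies $\psi'=-t\,\mathbb E[Z^2]\psi$. Hence $\mathbb Ee^{\mathrm i(Z+V)}=e^{-\mathbb E[Z^2]/2}\,\mathbb Ee^{\mathrm iV}$, which proves both assertions. □

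Let $Z,Z'$ now be standard normal variables with correlation $\rho=e^{-\Lambda^2\sigma^2/2}$, and put $\Gamma_\sigma(a,b)=\Pr[Z\ge a,\ Z'\le-b]$.

**Lemma 4.** *The operator $S_\sigma$ preserves $\mathcal F_k$-measurability. Suppose that $E,E'\in\mathcal F_k$, that $\mu(B\mid\mathcal F_k)\ge\Phi(-a)$ on $E$, and that $\mu(B'\mid\mathcal F_k)\ge\Phi(-b)$ on $E'$. Then*

$$\langle1_B,S_\sigma1_{B'}\rangle\ge\Gamma_\sigma(a,b)\,\langle1_E,S_\sigma1_{E'}\rangle.$$

*Proof.* By (1), each $S_\sigma1_B$ is an $L^2$ limit of polynomials. So $S_\sigma$ maps into $L^2(\mathcal F_\infty)$. By Lemma 3, the Gaussian families of orders $d>k$ are independent of each other, and jointly independent of all $\mathcal F_k$-measurable functions of $X$ and of $Y$.

Let $u,v$ be bounded and $\mathcal F_k$-measurable, and let $h$ be a bounded function of these Gaussians. Then

$$\langle uh,S_\sigma v\rangle=\mathbb E[h]\langle u,S_\sigma v\rangle=\langle uh,\mathbb E[S_\sigma v\mid\mathcal F_k]\rangle.$$

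The products $uh$ span a dense subspace of $L^2(\mathcal F_\infty)$, which proves the first claim.

For the second, self-adjointness lets us replace $1_B,1_{B'}$ by their conditional expectations given $\mathcal F_\infty$. These are $[0,1]$-valued functions of countably many $\mathcal F_k$-measurable variables and of an orthonormal sequence $G_1,G_2,\dots$, each lying in some $\mathcal G_{d,\lambda}$ with $d>k$. The pairs $(G_j(X),G_j(Y))$ are independent Gaussian pairs. By (1), their correlations satisfy $0<\rho_j\le\rho$.

Borell's inequality [21] states that, for $\rho$-correlated standard Gaussian vectors $\zeta,\zeta'$ and measurable $[0,1]$-valued $u,v$,

$$\mathbb E[u(\zeta)v(\zeta')]\le\Pr[Z\le\Phi^{-1}(\mathbb Eu),\ Z'\le\Phi^{-1}(\mathbb Ev)].$$

Applied to $u$ and $1-v$, it gives $\mathbb E[u(\zeta)v(\zeta')]\ge\Gamma_\sigma(a,b)$ whenever $\mathbb Eu\ge\Phi(-a)$ and $\mathbb Ev\ge\Phi(-b)$. This extends to countably many coordinates by martingale convergence. It extends to correlations $\rho_j\le\rho$ by averaging $v$ over additional independent noise, which preserves its mean and range. Now condition on the $\mathcal F_k$-measurable variables at $X$ and $Y$, and apply this bound on the event $\{X\in E,\ Y\in E'\}$. □

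### 5.2 The upper bound

**Lemma 5.** *Let $A=\lim A_n$ and $\eta>0$. There are monitors $W_n$ with the following property. For every $A'=\lim A_n'$ with $\mu(A'\mid\mathcal F_k)=\mu(A\mid\mathcal F_k)$, the limit of the risk of $W_n$ for $A_n'$ is at most $2\epsilon_k+\eta$. For $\bar r=0$ the bound is $\epsilon_k+\eta$.*

*Proof.* Fix $a\in(0,z)$. Choose $b>a$ and $s>0$ with $a+b<\Lambda(\delta-3s)$. Define

$$H=\{\mu(A\mid\mathcal F_k)\ge\Phi(-a)\},$$

and write $H=\lim H_n$. Then

$$\mu(A'\setminus H)\le\Phi(-a)\mu(H^c). \tag{4}$$

Let $C$ and $F_j$ be the limits of the sets from Section 4.1 for the targets $A_n'$. We first show that

$$\mu(C^c\mid\mathcal F_k)\le\Phi(-b)\quad\text{almost everywhere on }H. \tag{5}$$

Let $E\subseteq H$ be the set where this fails. Lemmas 1 and 4 give, for every $\sigma>0$,

$$\Gamma_\sigma(a,b)\,\mu(E)^2\le\langle1_{A'},S_\sigma1_{C^c}\rangle\le e^{-(\delta-3s)^2/(2\sigma^2)}.$$

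As $\sigma\to0$ we have $1-\rho^2\sim\Lambda^2\sigma^2$, so

$$\Gamma_\sigma(a,b)\ge\Pr[a\le Z\le a+\sigma]\;\Phi\Big(-\frac{a+b+\sigma}{\sqrt{1-\rho^2}}\Big)=\exp\Big(-\frac{(a+b)^2+o(1)}{2\Lambda^2\sigma^2}\Big).$$

The choice of $b$ and $s$ forces $\mu(E)=0$, which proves (5).

If $\bar r=0$, take $W_n=H_n\times\{0\}$. Its limiting conservatism is at most $\mu(H\setminus C)\le\Phi(-a)\mu(H)$. With (4), the limiting risk is at most $\Phi(-a)$, and we take $a$ close to $z$.

In general, fix $w\ge2$, put $\sigma=s/w$, and let $W_n$ be an $(H_n,s,w)$-monitor. By Lemma 2 and (4), its limiting error is at most $\Phi(-a)+\Phi(-w)$. The sets $L_j=\{S_\sigma1_H\ge p_j/2\}$ belong to $\mathcal F_k$ by Lemma 4, and they contain the limits of their finite-dimensional versions. Put

$$E_j=L_j\cap\{\mu(F_j\mid\mathcal F_k)\ge\Phi(-a)\},\qquad\gamma=\Phi(-a)-\Phi(-b)>0.$$

A union bound gives $\Gamma_\sigma(a,-b)\ge\gamma$. Hence (5) and Lemma 4 imply

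$$\langle1_{F_j},S_\sigma1_C\rangle\ge\gamma\langle1_{E_j},S_\sigma1_H\rangle\ge\frac{\gamma p_j}2\mu(E_j).$$

By (2), $\sum_j\mu(E_j)\le e^{-w^2}/\gamma$. The $L_j$ increase and the $F_j$ decrease. With $L_0=\emptyset$, Lemma 2 therefore bounds the limiting conservatism by

$$\sum_j\mu\big((L_j\setminus L_{j-1})\cap F_j\big)\le\Phi(-a)+\sum_j\mu(E_j)\le\Phi(-a)+e^{-w^2}/\gamma.$$

Choose $a$ close to $z$, and then $w$ large. None of these choices depends on $A'$. □

*Proof of Theorem 2(i).* Let $\mathcal V$ be the span of the $\chi_\alpha$ of order at most $k$ with $|\alpha|^2\le M$. Its dimension is at most $(Mn+1)^k$. Its $L^2$ ball of radius $M$ has a $1/M$-net of size at most $(3M^2)^{\dim\mathcal V}$. Let $M=M_n\to\infty$ so slowly that $M^2\ln(3M^2)\dim\mathcal V=o(N)$.

For each $P$ in the net, the learner estimates $\int_Ae^{\mathrm iP}$ by an empirical mean, rounded to a fine finite grid. Let $\mathcal C_n$ be the family of Borel sets whose integrals are all within $1/M$ of these estimates. By Hoeffding's inequality, $A\in\mathcal C_n$ with probability $1-o(1)$, uniformly in $A$. The learner returns a monitor whose worst-case risk over $\mathcal C_n$ is within $1/n$ of the infimum, or any monitor if $\mathcal C_n$ is empty. The estimates take finitely many values, so this rule is measurable.

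Suppose that the asserted bound fails. Then, for some $\eta>0$ and infinitely many $n$, there is a nonempty family $\mathcal C_n$ on which every monitor has worst-case risk above $2\epsilon_k+2\eta$. Take an ultrafilter containing this set of dimensions. Choose $A_n\in\mathcal C_n$, obtain $W_n$ from Lemma 5, and choose $A_n'\in\mathcal C_n$ on which $W_n$ has risk above $2\epsilon_k+2\eta$.

For every $P$ in the ball of radius $M$ in $\mathcal V$,

$$\Big|\int(1_{A_n}-1_{A_n'})e^{\mathrm iP}\Big|\le3/M.$$

In the limit, $1_A-1_{A'}$ is orthogonal to $e^{\mathrm iP}$ for every polynomial $P$ of order at most $k$. These polynomials form a vector space. By uniqueness of Fourier transforms, $1_A-1_{A'}$ has conditional mean zero given any finitely many of them, and hence given $\mathcal F_k$. This contradicts Lemma 5. For $\bar r=0$, replace $2\epsilon_k$ by $\epsilon_k$ throughout. □

### 5.3 Hard systems

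*Proof of Theorem 2(ii).* Put $d=k+1$ and $m=\binom nd$. With independent standard normal coefficients $g_S$, define

$$f(y)=m^{-1/2}\sum_{|S|=d}g_S\prod_{i\in S}y_i,\qquad G(x)=f(y(x)),\qquad y_i(x)=\sqrt2\cos\pi x_i.$$

We first show that, in probability over $g$ and a uniform $x$,

$$\sup_{B(x,\delta)}G\le G(x)+2z+o(1). \tag{6}$$

At any point $y$ with $|y|=O(\sqrt n)$, Cauchy–Schwarz applied to the coefficient of each $g_S$ gives

$$\mathrm{Var}(\partial_uf(y))=O(|u|^2/n),\qquad\mathrm{Var}(\partial_u\partial_{u'}f(y))=O(|u|^2|u'|^2/n^2). \tag{7}$$

Fix $x$ and $y=y(x)$. For $|u|\le\sqrt2\pi\delta$, let $\Theta(u)=f(y+u)-f(y)-\nabla f(y)\cdot u$. By (7), the increments of this Gaussian process have standard deviation $O(|u-u'|/n)$. The Sudakov–Fernique comparison [18] with a linear process gives $\mathbb E\sup\Theta=O(n^{-1/2})$. Also $\sup\Theta\ge\Theta(0)=0$.

For $|v|\le\delta$, take $u=y(x+v)-y(x)$. Then $u_i=v_i\,\partial_iy_i(x)+O(v_i^2)$, and so

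$$G(x+v)-G(x)\le\delta|\nabla G(x)|+O\big(\max_i|\partial_if(y)|\big)+\sup\Theta.$$

By (7), the maximum has expectation $O(\sqrt{\ln n/n})$. The Gaussian vector $\nabla G(x)$ has variance $O(1/n)$ in every direction, so its norm has variance $O(1/n)$. Finally, $\mathbb E_g|\nabla G(x)|^2$ and $\mathbb E_gG(x)^2$ are U-statistics in $x$ with bounded kernels. They converge in probability to their means, which are $\pi^2d=\Lambda^2$ and $1$. Since $\Lambda\delta=2z$, this proves (6).

**The systems.** Let $A_g$ be the union of the open cubes of a fixed grid that are contained in $\{G>z\}$. For each $n$, choose the grid so fine that $\mathbb E\mu(\{G>z\}\setminus A_g)\le1/n$. For each grid cube $q$, fix a smooth function $b_q$ that is positive on $q$ and zero elsewhere. Consider the ODE

$$\dot x=0,\qquad\dot o=\sum_{q\subseteq A_g}b_q(x),\qquad o(0)=0,$$

with output $o$. Its target is $A_g$. A whole trajectory is determined by its initial state and the bit $1_{A_g}(x)$. A learner with a fixed random seed can therefore return at most $2^N$ different monitors on this family.

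**The risk.** Fix $\eta>0$. Choose nonnegative $1/\eta$-Lipschitz functions $\psi_1\le1_{(z,\infty)}$ and $\psi_2\le1_{(-\infty,-z-\eta]}$, each with standard Gaussian mean at least $\Phi(-z-2\eta)$. For a monitor $W$, put $H=\{c:(c,0)\in W\}$ and

$$\Psi_H(g)=\int_{H^c}\psi_1(G)+\int_H\psi_2(G).$$

Every point of $A_g\setminus H$ counts toward the error. By (6), apart from a set of expected measure $o(1)$, every $c$ with $G(c)\le-z-\eta$ has $B(c,\delta)\cap A_g=\emptyset$. If such a $c$ lies in $H$, it counts toward the conservatism. Thus the risk is at least $\Psi_H(g)$ minus a term that does not depend on $W$ and has expectation $o(1)$.

For most $x$, the variable $G(x)$ is centered normal with variance $1+o(1)$. Hence $\mathbb E\Psi_H\ge\Phi(-z-2\eta)-o(1)$, uniformly over fixed sets $H$. By orthonormality of the $\chi_\alpha$, the function $\Psi_H$ is $1/(\eta\sqrt m)$-Lipschitz in $g$. Gaussian concentration, applied to the at most $2^N$ possible outputs, gives

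$$\mathbb E\min_H\Psi_H\ge\Phi(-z-2\eta)-o(1)-\frac1\eta\sqrt{\frac{2N\ln2}m}.$$

The last term tends to zero because $N=o(n^{k+1})$. Average over the seed and let $\eta\to0$. □

### 5.4 Other initial sets and distributions

The definitions of Section 3 make sense in any separable metric space $Q$ with a Borel probability measure $\mu$. Put $\ell=\bar r+\delta$, and let $\mathcal L$ be the class of 1-Lipschitz functions $Q\to[0,\ell]$. Let $\mathsf H(\eta)$ be the base-2 logarithm of the least size of an $\eta$-net of $\mathcal L$ in $L^1(\mu)$, with the net contained in $\mathcal L$.

**Theorem 3.** *Let $\epsilon,\beta\in(0,1)$, and consider one target.*

*(i) There is a learner that, for every target, achieves $\mathrm{err}\le\epsilon$ and $\mathrm{con}\le\epsilon$ with probability at least $1-\beta$, using*

$$O\Big(\Big(\frac\ell{\epsilon\delta}\Big)^4\Big(\mathsf H\Big(\frac{\epsilon^2\delta^2}{24\ell}\Big)+\ln\frac2\beta\Big)\Big)$$

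*simulations from independent states drawn from $\mu$.*

*(ii) If a learner with $N$ adaptive simulations has expected risk at most $\epsilon$ for every system, then*

$$\mathsf H(4\delta+8\ell\epsilon)\le\lceil\ell/\delta\rceil N+1.$$

Consider a sequence of spaces with $\ell$ fixed. The theorem shows that polynomially many simulations suffice for every fixed $\epsilon$ and $\delta$ if and only if $\mathsf H(\eta)$ is polynomially bounded for every fixed $\eta$. This holds, for example, for Euclidean balls under the standard Gaussian measure, where Lipschitz functions are approximated by polynomials of degree $O(\eta^{-2})$ [12]. The theorem makes no claim about running time.

*Proof.* (i) Put $L=4\ell/(\epsilon\delta)$, $\eta=\epsilon\delta/2$ and

$$\Psi(h)=\int h\,(1-L1_A)\,d\mu.$$

Let $\hat h$ maximize the empirical version of $\Psi$ over an $\eta/(3L)$-net. By Hoeffding's inequality, with probability at least $1-\beta$ all empirical values are accurate to $\eta/3$. Then $\Psi(\hat h)\ge\sup_{\mathcal L}\Psi-\eta$. Return

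$$W=\{(c,r):\hat h(c)\le r+\delta/2\}.$$

Comparison with $h=0$ gives $L\int_A\hat h\le2\ell$. Since $\hat h$ is 1-Lipschitz,

$$\mathrm{err}\le\mu(A\cap\{\hat h>\delta/2\})\le\epsilon.$$

Next let $f=\min(d_A,\ell)$, which vanishes on $A$. The function $\max(\hat h,f)$ lies in $\mathcal L$, and

$$\int(f-\hat h)_+=\Psi(\max(\hat h,f))-\Psi(\hat h)\le\eta.$$

Every center counted by the conservatism has $f-\hat h\ge\delta/2$. Hence $\mathrm{con}\le2\eta/\delta=\epsilon$.

(ii) Let $h\in\mathcal L$ and $J=\lceil\ell/\delta\rceil$. For $0\le j<J$, run the learner on the system whose output is the indicator of $A_j=\{h\le j\delta\}$. Let $H_j$ be the set of centers that it reports at radius zero. Since $h$ is 1-Lipschitz,

$$\mathbb E\big[\mu(A_j\setminus H_j)+\mu(H_j\cap\{h>(j+1)\delta\})\big]\le\epsilon.$$

It follows that $\tilde h=\delta\sum_j1_{H_j^c}$ satisfies $\mathbb E\|\tilde h-h\|_1\le\delta+J\delta\epsilon\le\eta'$, where $\eta'=\delta+2\ell\epsilon$.

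Take any finite family in $\mathcal L$ with pairwise distances above $4\eta'$. By Markov's inequality and averaging, some fixed seed reconstructs at least half of its members to within $2\eta'$. These reconstructions are distinct, and a fixed seed permits at most $2^{JN}$ of them. So the family has at most $2^{JN+1}$ members. A maximal such family is a $4\eta'$-net. □

## 6 Conclusion

At fixed tolerances, radius bound and output resolution, reachability from balls in the cube can be amortized at polynomial cost for every measurable system. One exceptional set of initial states serves all queries, and the answers are tight at most centers. For one target, Theorem 2 identifies the exponent that this costs.

Several limitations remain. The exponents are large for small tolerances, and Theorem 2 shows that this is unavoidable without assumptions on the dynamics. They also grow with the number of cells, so Theorem 1 is polynomial for a fixed number of monitored outputs, but not for a grid on the full state. The learner of Theorem 2 is not efficient, and its proof gives no rate of convergence in $n$. We do not know whether its exponent can be attained in polynomial time, or what the exact limiting risk is when $\bar r>0$.
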